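# A Short Proof of the Error Bounds for Fully Perturbed Schatten p-Minimization, with a Corrected Perturbation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Wang and Zhu stated error bounds for low-rank matrix recovery by Schatten $p$-minimization, $0<p\le1$, when both the data and the measurement operator are perturbed. We give a short proof of these bounds, under a restricted $p$-isometry condition or the $p$-null space property, for every feasible target matrix. It needs only the singular value decomposition and the min–max principle from matrix theory. The key observation is that a rank-one perturbation moves the singular values across disjoint intervals. The argument also lowers the rank $2r$ in the isometry condition to $r$.

One correction is needed for $p<1$: the factor $(1+\epsilon)^p$ in the isometry theorem becomes $1+\epsilon^p$. With the printed factor, we show that the bound can fail for small $p$ and an approximately low-rank target, and that it holds up to a factor 2 for targets of rank at most $r$.

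**Keywords:** Schatten p-Minimization, Low-Rank Matrix Recovery, Restricted p-Isometry Property, p-Null Space Property, Interlacing

## 1. Introduction

Low-rank matrix recovery asks for a matrix $X\in\mathbb R^{m\times n}$, of low rank or nearly so, given the vector $b=\mathcal A(X)$, where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^M$ is linear [1]. In the fully perturbed model, studied for vectors by Herman and Strohmer [2], one knows only

$$\hat b=\mathcal A(X)+y,\qquad \hat{\mathcal A}=\mathcal A+\Phi, \tag{1}$$

where $y$ is noise and $\Phi$ is an unknown linear map. For $0<p\le1$ put $\|Y\|_p^p=\sum_i\sigma_i(Y)^p$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, continued by zeros. One estimates $X$ by a solution $X^*$ of

$$\min_Y\|Y\|_p^p\quad\text{s.t.}\quad\|\hat{\mathcal A}(Y)-\hat b\|_2\le\hat\epsilon. \tag{2}$$

Chartrand and Staneva [3] analysed the unperturbed vector problem through a restricted $p$-isometry property. Matrix results with $\Phi=0$ appear in [4] [5] [6], and Huang et al. [7] allowed $\Phi\ne0$ under the usual isometry property. Sun, Wang and Zhu [8] treated (2) under the two properties defined below. Their main result is [8, Theorem 2.1].

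The step specific to matrices is to turn $\|X^*\|_p\le\|X\|_p$ into information on the singular values of $X-X^*$. The proof in [8] follows [1] [4] [5]. It splits the error into four blocks relative to $X$ and decomposes one corner again. It then uses an additivity lemma and the McCarthy–Rotfel'd triangle inequality for $\|\cdot\|_p^p$ [9] [10], itself a nontrivial theorem. This doubles the rank. Oymak et al. [11] avoid the splitting by quoting a stronger subadditivity theorem, again with rank $2r$. They conjectured the inequality

$$\sum_i|\sigma_i(P)^p-\sigma_i(Q)^p|\le\|P-Q\|_p^p \tag{3}$$

and noted that it would remove this loss. With (3) the recovery argument is short, but the work moves into (3). Yue and So [12] approached it by perturbation expansions and optimization over the orthogonal group, and Audenaert [13] by the Thompson–Freede inequalities. Foucart [14] gave a simplified proof; see also [15].

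Here (3) is proved in a few lines from the rank-one case. The whole recovery proof then needs no splitting relative to $X$, no additivity lemma and no quoted inequality for Schatten quasi-norms.

The ingredients have a history. Adding a perturbation one rank at a time is a standard device for the Krein spectral shift function; compare Hundertmark and Simon [16]. The length estimate in Lemma 3.1 is the rank-one case of Mirsky's inequality [17], which we reprove by a trace comparison of the kind used in [18]. The grouping of singular values into blocks comes from [19] [3] and appears for matrices in [6]. The passage from a null space property to an error bound follows the vector case [20, Chapter 4].

**Definition 1.1 (p-RIP).** The constant $\delta_j$ is the least $\delta\ge0$ such that

$$(1-\delta)\|Y\|_F^p\le\|\mathcal A(Y)\|_p^p\le(1+\delta)\|Y\|_F^p\quad\text{whenever }\operatorname{rank}Y\le j. \tag{4}$$

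Write $Y_r$ for the sum of the first $r$ terms of a singular value decomposition (SVD) of $Y$, and put $Y_r^c=Y-Y_r$.

**Definition 1.2 (p-NSP).** The map $\mathcal A$ has the $p$-null space property of order $r$, with constants $0<s<1$ and $\nu>0$, if

$$\|Y_r\|_p^p\le s\|Y_r^c\|_p^p+\nu\|\mathcal A(Y)\|_p^p\quad\text{for all }Y. \tag{5}$$

As in [8, Lemma 3.5], the rank of $Y$ in (5) is unrestricted.

## 2. Symbols and Main Results

Throughout, $0<p\le1$ and $q=1-p/2$. Let $\|\mathcal A\|_p$ be the supremum of $\|\mathcal A(Y)\|_p/\|Y\|_F$ over $Y\ne0$, and let $\|\mathcal A\|_p^{(j)}$ be the same supremum over matrices of rank at most $j$. As in [8], the perturbation is measured by numbers satisfying

$$\|\Phi\|_p\le\epsilon_{\mathcal A}\|\mathcal A\|_p,\qquad\|\Phi\|_p^{(j)}\le\epsilon_{\mathcal A}^{(j)}\|\mathcal A\|_p^{(j)}. \tag{6}$$

Put

$$\gamma_j=(1+\delta_j)\bigl(1+(\epsilon_{\mathcal A}^{(j)})^p\bigr).$$

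In both theorems, $\hat\epsilon\ge0$ is arbitrary, $X$ is any matrix with $\|\hat{\mathcal A}(X)-\hat b\|_2\le\hat\epsilon$, and $X^*$ is any minimizer of (2). Feasibility of $X$ is also a hypothesis in [8].

**Theorem 2.1.** Let $r,k$ be positive integers and $\theta=(r/k)^q$. If $\Delta=2-\gamma_{r+k}-\theta\gamma_k>0$, then

$$\|X-X^*\|_p^p\le\frac{2^{p+1}(rM)^q}{\Delta}\,\hat\epsilon^{\,p}+\Bigl(2+\frac{4\theta\gamma_k}{\Delta}\Bigr)\|X_r^c\|_p^p. \tag{7}$$

In particular, let $t>1$ with $2tr$ an integer, and suppose that

$$\Delta_t=2-\gamma_{2r(t+1)}-t^{-q}\gamma_{2tr}>0. \tag{8}$$

Then

$$\|X-X^*\|_p^p\le C\hat\epsilon^{\,p}+D\|X_r^c\|_p^p,\qquad C=\frac{2^{p+1}(2rM)^q}{\Delta_t},\quad D=2+\frac{4t^{-q}\gamma_{2tr}}{\Delta_t}. \tag{9}$$

**Theorem 2.2.** If $\mathcal A$ satisfies (5) and $s+2\nu\epsilon_{\mathcal A}^p\|\mathcal A\|_p^p<1$, then

$$\|X-X^*\|_p^p\le\frac{2^{p+1}\nu M^q\hat\epsilon^{\,p}+2(1+s)\|X_r^c\|_p^p}{1-s-2\nu\epsilon_{\mathcal A}^p\|\mathcal A\|_p^p}. \tag{10}$$

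Theorem 2.2 is [8, Theorem 2.2], with the same constants and without its isometry hypothesis. Formulas (8) and (9) are the condition and conclusion of [8, Theorem 2.1], except that [8] has

$$\gamma_j^\circ=(1+\delta_j)\bigl(1+\epsilon_{\mathcal A}^{(j)}\bigr)^p$$

in place of $\gamma_j$. The two agree when $p=1$ or $\epsilon_{\mathcal A}^{(j)}=0$. Our proof uses only that the $p$-RIP constant of $\hat{\mathcal A}$ of order $j$ is at most $\gamma_j-1$. It therefore gives the printed constants whenever $\gamma_j^\circ-1$ is also such a bound. Lemma 3.4 of [8] asserts that it always is, but the proof applies the triangle inequality to $\|\cdot\|_p$, which is invalid for $p<1$.

The statement in [8] has further hypotheses, which Theorem 2.1 does not need:

$$\eta(\alpha_r+\beta_r)<1,\qquad\hat\epsilon=\Bigl(\frac{\epsilon_{\mathcal A}^{(r)}\eta+\epsilon_{\mathcal A}\kappa\alpha_r}{1-\eta(\alpha_r+\beta_r)}+\epsilon_y\Bigr)\|b\|_2. \tag{11}$$

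Here $\epsilon_y\ge0$ is the relative noise level, and

$$\alpha_r=\frac{\|X_r^c\|_F}{\|X_r\|_F},\quad\beta_r=\frac{\|X_r^c\|_p}{r^{1/p-1/2}\|X_r\|_F},\quad\eta^p=\frac{1+\delta_r}{1-\delta_r},\quad\kappa^p=\frac{\|\mathcal A\|_p^p}{1-\delta_r}.$$

It also contains the clause $\operatorname{rank}X\le r$, under which $\alpha_r$, $\beta_r$ and the last term of (9) would all vanish. The next result, which is not used in proving the theorems, examines the printed factor without and with that clause. Let $\Delta^\circ,C^\circ,D^\circ$ denote $\Delta_t,C,D$ computed from $\gamma_j^\circ$.

**Proposition 2.3.**

(a) For every sufficiently small $p$ there is an instance with $r=1$, $\operatorname{rank}X=2$ and $y=0$ in which $\Delta^\circ>0$, (11) holds and $X$ is feasible, but every minimizer satisfies

$$\|X-X^*\|_p^p>C^\circ\hat\epsilon^{\,p}+D^\circ\|X_r^c\|_p^p.$$

(b) Suppose that $\Delta^\circ>0$, (11) holds, $X$ is feasible and $\operatorname{rank}X\le r$. Then $\|X-X^*\|_p^p\le2C^\circ\hat\epsilon^{\,p}$. The factor 2 can be omitted if $(1+\delta_r)(\epsilon_{\mathcal A}^{(r)})^p\le\Delta^\circ/11$.

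Thus the bound for general targets does require a correction. For $p<1$ we do not prove that the factor 2 in (b) can always be omitted.

## 3. Proof of Key Results

The theorems rest on two lemmas. We use freely the scalar inequality $|a+b|^p\le|a|^p+|b|^p$ and Hölder's inequality $\|w\|_p^p\le N^q\|w\|_2^p$ for $w\in\mathbb R^N$.

**Lemma 3.1.** Inequality (3) holds for all $P,Q\in\mathbb R^{m\times n}$.

**Proof of Lemma 3.1.** The left side of (3) satisfies the triangle inequality as a function of the pair $(P,Q)$. We can pass from $Q$ to $P$ by adding the terms of an SVD of $P-Q$ one at a time. So it suffices to treat $P-Q=\lambda uv^T$, with $\lambda>0$ and unit vectors $u,v$. Let $I_i$ be the open interval with endpoints $\sigma_i(P)$ and $\sigma_i(Q)$.

*The intervals are disjoint.* Since $P$ and $Q$ agree on the hyperplane $v^\perp$, the min–max principle gives $\sigma_{i+1}(P)\le\sigma_i(Q)$ and $\sigma_{i+1}(Q)\le\sigma_i(P)$. Hence neither endpoint of $I_{i+1}$ exceeds either endpoint of $I_i$.

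*Their total length is at most $\lambda$.* With the unit vectors $w_\pm=(u,\pm v)/\sqrt2$, put

$$G=\begin{pmatrix}0&P\\P^T&0\end{pmatrix}+\lambda w_-w_-^T=\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix}+\lambda w_+w_+^T.$$

Passing from either block matrix to $G$ lowers no ordered eigenvalue and raises the trace by $\lambda$. Both ordered spectra are therefore at $\ell_1$-distance $\lambda$ from that of $G$. They consist of the numbers $\pm\sigma_i(P)$ and $\pm\sigma_i(Q)$, respectively, together with zeros. Thus $2\sum_i|I_i|\le2\lambda$.

Since $px^{p-1}$ is positive and nonincreasing,

$$\sum_i|\sigma_i(P)^p-\sigma_i(Q)^p|=\int_{\bigcup_iI_i}px^{p-1}\,dx\le\int_0^\lambda px^{p-1}\,dx=\lambda^p.\qquad\square$$

**Lemma 3.2.** The error $Z=X-X^*$ satisfies

$$\|Z_r^c\|_p^p\le\|Z_r\|_p^p+2\|X_r^c\|_p^p,\qquad\|\hat{\mathcal A}(Z)\|_p^p\le M^q(2\hat\epsilon)^p. \tag{12}$$

**Proof of Lemma 3.2.** Apply Lemma 3.1 to $X$ and $Z$, splitting the sum after $i=r$. By minimality of $X^*$,

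$$\|X_r\|_p^p+\|X_r^c\|_p^p\ge\|X-Z\|_p^p\ge\bigl(\|X_r\|_p^p-\|Z_r\|_p^p\bigr)+\bigl(\|Z_r^c\|_p^p-\|X_r^c\|_p^p\bigr).$$

This is the first inequality. Feasibility of $X$ and $X^*$ gives $\|\hat{\mathcal A}(Z)\|_2\le2\hat\epsilon$, and Hölder's inequality gives the second. $\square$

**Proof of Theorem 2.1.** If $\operatorname{rank}Y\le j$, then (4) and (6) give

$$\bigl|\,\|\hat{\mathcal A}(Y)\|_p^p-\|Y\|_F^p\,\bigr|\le\delta_j\|Y\|_F^p+\|\Phi(Y)\|_p^p\le(\gamma_j-1)\|Y\|_F^p. \tag{13}$$

Cut the SVD of $Z_r^c$ into consecutive blocks $B_0,B_1,\dots$ of $k$ terms. For $j\ge1$, each $\sigma_i^p$ in $B_j$ is at most the mean of those in $B_{j-1}$, so

$$\|B_j\|_F^p\le k^{-q}\|B_{j-1}\|_p^p. \tag{14}$$

Since $Z_{r+k}=Z-\sum_{j\ge1}B_j$, inequalities (13) and (14) yield

$$(2-\gamma_{r+k})\|Z_r\|_F^p\le\|\hat{\mathcal A}(Z_{r+k})\|_p^p\le\|\hat{\mathcal A}(Z)\|_p^p+\gamma_kk^{-q}\|Z_r^c\|_p^p. \tag{15}$$

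Multiply by $r^q$, and use $\|Z_r\|_p^p\le r^q\|Z_r\|_F^p$ and (12):

$$\Delta\|Z_r\|_p^p\le(rM)^q(2\hat\epsilon)^p+2\theta\gamma_k\|X_r^c\|_p^p.$$

By (12) also $\|Z\|_p^p\le2\|Z_r\|_p^p+2\|X_r^c\|_p^p$, and (7) follows. To obtain (9), apply (7) with $(2r,2tr)$ in place of $(r,k)$ and use $\|X_{2r}^c\|_p\le\|X_r^c\|_p$. $\square$

**Proof of Theorem 2.2.** By (5) and (12),

$$\begin{aligned}(1-s)\|Z\|_p^p&=2\bigl(\|Z_r\|_p^p-s\|Z_r^c\|_p^p\bigr)+(1+s)\bigl(\|Z_r^c\|_p^p-\|Z_r\|_p^p\bigr)\\&\le2\nu\|\mathcal A(Z)\|_p^p+2(1+s)\|X_r^c\|_p^p.\end{aligned}$$

By (6), (12) and $\|Z\|_F\le\|Z\|_p$,

$$\|\mathcal A(Z)\|_p^p\le M^q(2\hat\epsilon)^p+\epsilon_{\mathcal A}^p\|\mathcal A\|_p^p\|Z\|_p^p.$$

Substituting and rearranging gives (10). $\square$

Both theorems are now proved. The rest of this section concerns only the printed factor $\gamma_j^\circ$.

**Proof of Proposition 2.3(a).** Here $o(1)$ refers to $p\to0$, and $|\cdot|$ is Euclidean length. Take $m=n=2$, $r=1$, $t=\lceil1/p\rceil$, $y=0$, $\epsilon_y=0$, and

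$$a=\tfrac1{10},\quad\mu=\tfrac1{1000},\quad c=\frac2{1+a+2\mu},\quad\alpha=a^{1/p},\quad L=2^{1/p}.$$

*The operators.* Let $c_p=\frac1{2\pi}\int_0^{2\pi}|\cos x|^p\,dx=1+o(1)$. For $N$ equally spaced unit vectors $u_j\in\mathbb R^2$, put $Tv=(c_pN)^{-1/p}(\langle v,u_j\rangle)_{j\le N}$. By uniform convergence of Riemann sums, we can choose $N=N(p)$ so that $\|Tv\|_p^p=(1+o(1))|v|^p$ uniformly in $v$. Also

$$N^q\|Tv\|_2^p\le N\|Tv\|_\infty^p\le|v|^p/c_p.$$

Let $J$ be the rotation of $\mathbb R^2$ with $Je_1=e_2$. For a matrix $Y$ with rows $w_1,w_2$, define

$$\mathcal A(Y)=c^{1/p}\bigl(T(w_2-\alpha Jw_1),\ \mu^{1/p}Tw_1\bigr),\qquad\Phi(Y)=(c\mu)^{1/p}\bigl(0,\ Y_{12}T(Le_1-e_2)\bigr).$$

Then $M=2N$ and $\|\mathcal A(Y)\|_p^p=(c+o(1))F(Y)$, where $F(Y)=|w_2-\alpha Jw_1|^p+\mu|w_1|^p$.

*Their constants.* Let $\|Y\|_F=1$. Since $1\le|w_2-\alpha Jw_1|+2|w_1|$, we have $3^{-p}\mu\le F(Y)\le2^p+\mu$. If $Y$ has rank one, then $w_2\perp Jw_1$, so $|w_2-\alpha Jw_1|\ge\max(|w_2|,\alpha|w_1|)$. One row has length at least $1/2$, so in this case $F(Y)\ge2^{-p}(a+\mu)$. As $c(1+\mu)=2-c(a+\mu)$, we obtain

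$$1-\delta_1\ge c(a+\mu)-o(1),\qquad1-\delta_j\ge c\mu-o(1)\quad\text{uniformly in }j. \tag{16}$$

Next, $\|\Phi\|_p^p=2c\mu+o(1)$ and $\|\mathcal A(e_2e_1^T)\|_p^p=c+o(1)$. So for small $p$, (6) holds with all its parameters equal to $\epsilon=(3\mu)^{1/p}$. Since $(1+\epsilon)^p\to1$ and $t^{-q}\to0$, we get $\Delta^\circ\ge c\mu-o(1)>0$ and $D^\circ=2+o(1)$.

*The printed bound.* Let $X=\operatorname{diag}(1,\alpha)$. Then $b=(c\mu)^{1/p}(0,Te_1)$ and $\Phi(X)=0$, so $X$ is feasible. Moreover $\alpha_1=\beta_1=\alpha$. By (16), both $(\alpha\eta)^p$ and $(\alpha\kappa)^p$ are at most $a(1+\mu)/(a+\mu)+o(1)$. This fraction is less than 1, so $\alpha\eta\to0$ and $\alpha\kappa\to0$.

For small $p$, therefore, the inequality in (11) holds, and the radius defined there satisfies $\hat\epsilon\le\epsilon\|b\|_2/\alpha$. Using $M^q\|b\|_2^p\le2c\mu+o(1)$, we find

$$C^\circ\hat\epsilon^{\,p}+D^\circ\|X_1^c\|_p^p\le\frac4{c\mu}\cdot\frac{3\mu}a\cdot2c\mu+2a+o(1)=0.44+o(1).$$

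*The actual error.* The matrix $W$ with rows $e_2/L$ and $\alpha Je_2/L$ satisfies $\hat{\mathcal A}(W)=b$ and $\|W\|_p^p=(1+a)/2$. By Lemma 3.1, every minimizer has

$$\|X-X^*\|_p^p\ge\|X\|_p^p-\|X^*\|_p^p\ge\|X\|_p^p-\|W\|_p^p=0.55.\qquad\square$$

**Proof of Proposition 2.3(b).** Put

$$\phi=(1+\delta_r)(\epsilon_{\mathcal A}^{(r)})^p,\quad E=M^q\hat\epsilon^{\,p},\quad h=\|Z_r\|_F^p,\quad S=r^{-q}\|Z\|_p^p.$$

Then $C^\circ\hat\epsilon^{\,p}=2^{2+p/2}r^qE/\Delta^\circ$. By (12), $\|Z_r^c\|_p^p\le r^qh$ and $S\le2h$.

Inequality (15) uses no special property of $Z$, so it also holds with $\mathcal A$ and $1+\delta_j$ in place of $\hat{\mathcal A}$ and $\gamma_j$. With $k=2tr$ it gives

$$\Delta^\circ h\le\|\mathcal A(Z)\|_p^p\le2^pE+\|\Phi(Z)\|_p^p.$$

Cutting the whole SVD of $Z$ into blocks of $r$ terms and arguing as in (14), we get $\|\Phi(Z)\|_p^p\le\phi(h+S)\le3\phi h$. Hence

$$(\Delta^\circ-3\phi)S\le2^{p+1}E, \tag{17}$$

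which is trivial if the bracket is negative. If $\phi\le\Delta^\circ/11$, then (17) gives the bound $C^\circ\hat\epsilon^{\,p}$, because $11/8<2^q$.

In general, Lemma 3.1 gives $\|Z\|_p^p\le\|X\|_p^p+\|X^*\|_p^p\le2r^q\|X\|_F^p$. By (11) and (4),

$$E\ge(\epsilon_{\mathcal A}^{(r)}\eta)^p\|b\|_p^p\ge\phi\|X\|_F^p.$$

Thus $\phi S\le2E$, and (17) yields $\Delta^\circ S\le(2^{p+1}+6)E\le2^{3+p/2}E$. The last step is $(x-1)(x-3)\le0$ for $x=2^{p/2}$. $\square$

## 4. Conclusion

Both error bounds for fully perturbed Schatten $p$-minimization follow from one fact and the usual vector estimates. A rank-one perturbation of size $\lambda$ moves the singular values across disjoint intervals of total length at most $\lambda$. This gives the $p$-NSP bound of [8] with its stated constants, and the $p$-RIP bound with $r$ in place of $2r$ and the perturbation factor $1+\epsilon^p$. The printed factor $(1+\epsilon)^p$ is valid for $p=1$, can fail for small $p$ and general targets, and costs at most a factor 2 under (11) for targets of rank at most $r$.
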